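# The Optimal Convergence Exponent of Distributed Dispatch through a Finite-Memory Aggregator with Packet-Dropping Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Running-sum algorithms protect the dispatch of distributed energy resources (DERs) against packet drops by keeping registers for every incoming link. This paper determines how fast any algorithm can converge when that memory is limited. We consider $d$ DERs with unlimited memory that communicate only through an aggregator with $S$ bits of state. Their packet drops are i.i.d. over time, the aggregator's broadcasts are reliable, and the total price response is smooth and increasing near the optimum. For any joint law of the drops, we give a variational formula for the optimal almost sure convergence exponent, accurate to $\log_2(8dS)$ bits per round. For independent links with delivery probabilities $p_i$ bounded away from 0 and 1, and $\log d\ll S\ll d$, the exponent is asymptotic to $S^2/(4\sum_i\log_2(1/p_i))$. With reliable links it is about $S$. For equal probabilities we find the leading term for all $S\gg\log d$. The impossibility bounds hold along every subsequence of times, and they extend to vertex cuts of general networks with independent links.**

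***Index Terms*—Convergence rate; Distributed algorithms; Lower bounds; Optimal DER coordination; Packet drops.**

## I. Introduction

Coordinating many DERs requires a price at which total generation equals total demand. Distributed algorithms find it by adding up local quantities over a communication network. A lost packet removes a term from such a sum, so the network must somehow keep track of which terms it has counted.

The authors of [1] solved this problem for directed networks with i.i.d. packet drops by combining the gradient-push method [2] with the running sums of [3]. They proved almost sure convergence along a subsequence of times. They left open the convergence rate and its dependence on the failure probabilities. Rates for related algorithms are now known. With boundedly many consecutive losses, sublinear rates were obtained in [4], [5] and linear rates in [6]. For running-sum averaging, the authors of [7] expressed the exact rate through Lyapunov exponents. Each of these results concerns a particular algorithm in which an agent stores data for every incoming link.

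In this paper, we ask for the best rate of *any* algorithm when an agent that collects many links has $S$ bits of memory. The main contribution is a converse and a matching construction for star networks. Both lead to the same strategy: in each round, the aggregator names a set of DERs whose packets arrived and reports their exact sum. For independent links and $\log d\ll S\ll d$, half of the state should name the set and half should hold the sum. The resulting exponent is quadratic in $S$.

Our work is also related to communication lower bounds for convex optimization [8], for sums under crash failures [9], and for the sum of two messages over an erasure channel [10]. These do not treat a finite-memory aggregator with many lossy links, and we know of no earlier formula for its exponent. Several of our tools are borrowed. The converse uses a change of measure as in [11] and the entropy inequality of [12]. The constructions use quantization modulo an integer [13], coding of partial sums in the spirit of gradient coding [14], the collision argument of the leftover hash lemma [15], rejection sampling [16], and covering families like those used for joint acknowledgments [17].

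Section II describes the model, and Section III motivates and states the problem. Section IV gives the main results and their proofs, with some constructions deferred to the appendices. Section V evaluates the formulas, and Section VI concludes.

## II. Preliminary

Logarithms are to base 2. We write $[d]=\{1,\dots,d\}$ and $y_+=\max(y,0)$. For a probability vector $\pi$, let $\pi(A)=\sum_{i\in A}\pi_i$.

### A. Communication Network

The network is a star with $d\ge2$ DERs, called *leaves*, and an aggregator, called the *hub*. The hub has no generator and no demand. In round $t$, each leaf sends a packet to the hub. Let $\mathcal R(t)\subseteq[d]$ be the set of leaves whose packets arrive.

**Assumption 1.** *The sets $\mathcal R(t)$ are i.i.d. copies of a random set $\mathcal R$, and $p_i:=\mathbf P(i\in\mathcal R)>0$ for every $i$.*

We write $q_i=1-p_i$. Drops on different links in the same round may be dependent.

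The hub has a state $m_t\in\{0,1\}^S$. It computes $m_t$ from $m_{t-1}$ and the received packets, whose senders it can identify. It then broadcasts $m_t$ reliably. Each leaf computes its next packet and its set point $\hat x_i(t)$ from its private data and all broadcasts so far.

All agents know the clock, the law of $\mathcal R$, and a shared random seed $\omega$ that is independent of the data and the drops. Update maps are arbitrary measurable functions. Packet lengths, the leaves' memory, and the hub's fixed program are unrestricted.

### B. Distributed Dispatch

As in [1], leaf $i$ privately holds a strictly convex, continuously differentiable cost $C_i$, a compact interval $X_i$, and a virtual demand $D_i$. The problem is

$$\min_{x_i\in X_i}\ \sum_{i=1}^d C_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^d x_i=\sum_{i=1}^d D_i .$$

Let $x_i(\lambda)$ minimize $C_i(x)-\lambda x$ over $X_i$, and let $f(\lambda)=\sum_i(x_i(\lambda)-D_i)$.

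An instance is *regular* if $f$ has a zero $\lambda^*$ near which every $x_i(\cdot)$ is continuously differentiable, and $f'(\lambda^*)>0$. The optimum is then $x_i^*=x_i(\lambda^*)$. Quadratic costs give a regular instance whenever some generator is strictly inside its limits and $\lambda^*$ is not a breakpoint of any response. Our converses use only the following regular *test family*:

$$C_i(x)=x^2/2,\qquad X_i=[0,1],\qquad D_i\in(0,1),\qquad x_i^*=\frac1d\sum_jD_j .$$

A *summation routine modulo $Q$* lets all leaves learn $\sum_i a_i \bmod Q$ without error, where leaf $i$ holds the integer $a_i$. Its duration depends only on the drops and the seed, and successive calls have i.i.d. durations. Define the dispatch error

$$e(t)=\sum_i|\hat x_i(t)-x_i^*|.$$

**Lemma 1.** *Suppose that a summation routine modulo $Q\ge4d+4$ has mean duration $\tau<\infty$. Then some algorithm satisfies, on every regular instance,*

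$$\liminf_{t\to\infty}\frac1t\log\frac1{e(t)}\ \ge\ \frac1\tau\log\frac{Q}{2d+2}\quad\text{a.s.}$$

The proof is in Appendix A.

## III. Motivating Example and Problem Statement

### A. Reliable Links or Unlimited Memory

With reliable links, the hub computes a sum modulo $2^S$ in one round. For $2^S\ge4d+4$, Lemma 1 then gives at least $S-\log(2d+2)$ bits of accuracy per round.

Packet drops alone do not reduce this rate. A hub with unlimited memory eventually holds all the data. It can then broadcast $S$ new digits of $\lambda^*$ in each round.

### B. Packet Drops and Finite Memory

Now let the links be independent with $p_i=p$. A simple strategy is to poll $k$ leaves, store a $k$-bit map of those that got through, and use the other $S-k$ bits for their sum. Each leaf then contributes $p(k/d)(S-k)$ bits per round on average. This is at most $pS^2/(4d)$.

To describe all strategies of this kind, call $b:2^{[d]}\to[0,\infty)$ a *payload function* if

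$$\sum_{A\subseteq[d]}\big(2^{b(A)}-1\big)\le2^S. \tag{1}$$

A *reporting rule* consists of a payload function and a map $\alpha$ with $\alpha(R)\subseteq R$ for every $R\subseteq[d]$. The hub reports the set $A=\alpha(\mathcal R)$ together with about $b(A)$ bits of its sum. Define

$$\Phi=\min_\pi\ \max_b\ \mathbf E\Big[\max_{A\subseteq\mathcal R}\pi(A)\,b(A)\Big], \tag{2}$$

where $\pi$ ranges over probability vectors on $[d]$ and $b$ over payload functions.

General algorithms can do much more. They can average noisy sums, code across rounds, or let the hub's choices depend on the data. To measure what this gains, let $\rho^*$ be the supremum of all $\rho$ for which some algorithm satisfies

$$\liminf_{t\to\infty}\frac1t\log\frac1{e(t)}\ge\rho\quad\text{a.s. on every regular instance.}$$

Our goal is to determine $\rho^*$.

## IV. Main Results

### A. The Optimal Convergence Exponent

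The first result shows that reporting rules are nearly optimal for every law of the drops.

**Theorem 1.** *Under Assumption 1, for all $d\ge2$ and $S\ge1$,*

$$\Phi-\log(8d)\ \le\ \rho^*\ \le\ \Phi+\log(8dS).$$

For independent links we obtain the leading term explicitly, even when it is far smaller than the additive errors in Theorem 1. For $0\le\kappa\le p<1$, define

$$I_p(\kappa)=(p-\kappa)\log(p-\kappa)-(1-\kappa)\log(1-\kappa)-p\log p .$$

This function is convex, with $I_p(0)=0$ and $I_p'(\kappa)=\log\frac{1-\kappa}{p-\kappa}$. Put

$$G=\max_{0\le\kappa\le\min_ip_i}\ \kappa\Big(S-\sum_iI_{p_i}(\kappa)\Big),\qquad H=\sum_i\log\frac1{p_i}. \tag{3}$$

**Theorem 2.** *Let Assumption 1 hold with independent links and $\delta\le p_i\le1-\delta$, where $\delta>0$ is fixed. Let $d\to\infty$ and $S/\log d\to\infty$. Then $\rho^*=(1+o(1))G$ in each of the following cases.*

*(i) $S=o(d)$. In this case*

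$$\rho^*=(1+o(1))\,\frac{S^2}{4H}.$$

*(ii) All $p_i$ equal a fixed $p$, with no further restriction on $S$.*

**Remark 1.** *The upper bounds are proved in a stronger form. They bound $\limsup_t t^{-1}\log(1/e(t))$ almost surely, for almost every demand vector in the test family. Hence measuring $e(t)$ only at selected times, even random ones, does not help. They also hold if the hub can reread all its past states, or if its broadcasts suffer drops independent of the data and the uplink drops.*

The general construction uses long packets. The quadratic law does not depend on them.

**Proposition 1.** *Let the links be independent with fixed $p_i=p\in(0,1)$. If $S/\log d\to\infty$ and $S=o(d/\log d)$, then the exponent $(1-o(1))S^2/(4H)$ is attained with packets of at most $S$ bits.*

The converse also applies to the general networks of [1].

**Corollary 1.** *Consider a strongly connected network whose drops are independent across links and i.i.d. over time, with positive delivery probabilities. Let $W$ be a set of agents with no generation or demand, whose states have $S$ bits in total. Suppose that deleting $W$ leaves $d\ge2$ weakly connected components. Let $p_i$ be the probability that in a given round at least one link from component $i$ to $W$ delivers. Then the upper bounds of Theorems 1 and 2, under their respective hypotheses, hold for this network.*

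Both are proved in Appendix C.

**Remark 2.** *In Algorithm 1 of [1], the hub keeps $2d+O(1)$ numbers. By Theorem 2(ii), $\rho^*=\Theta(S\min\{1,S/d\})$ for equal independent links and $S\gg\log d$. Thus memory proportional to the number of links is necessary and sufficient to retain a constant fraction of the lossless exponent. We do not claim that Algorithm 1 attains $\rho^*$.*

### B. Two Lemmas

The converse rests on a bound for a single round. Fix $\epsilon\in(0,1)$ and a map $\phi:2^{[d]}\to\{0,1\}^S$, and put $m=\phi(\mathcal R)$. Let $g$ be the law of $m$, and let $g_i$ be its law given $i\notin\mathcal R$. If $q_i=0$, take $g_i$ uniform. Define

$$\tilde g_i=(1-\epsilon)g_i+\epsilon2^{-S},\qquad Z_i=\log\frac{g(m)}{\tilde g_i(m)},\qquad J_i(\phi)=\mathbf E Z_i\ge0 .$$

Also let $h=\log(1/g(m))$ and $u_i=\mathbf P(i\notin\mathcal R\mid m)$. Keeping either term of $\tilde g_i$ and using Bayes' rule, we get

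$$Z_i\le S-h+\log\frac1\epsilon, \tag{4}$$

$$Z_i\le\log\frac{q_i}{u_i}+\log\frac1{1-\epsilon}\qquad\text{if }u_i>0. \tag{5}$$

By (5), the state carries many bits about leaf $i$ only if it nearly certifies that the packet of $i$ arrived. By (4), the $h$ bits spent on describing the drops are unavailable for data.

**Lemma 2.** *For every algorithm, every probability vector $\pi$, and almost every demand vector in the test family,*

$$\limsup_{t\to\infty}\frac1t\log\frac1{e(t)}\le\max_\phi\sum_i\pi_iJ_i(\phi)\quad\text{a.s.}$$

*Proof.* Draw the $D_i$ independently and uniformly, and let $\mathcal F_t=\sigma(\omega,D_1,\dots,D_d,m_1,\dots,m_t)$. Drop indicators for the broadcasts, if there are any, are included in $\omega$. Then $m_t=\phi_t(\mathcal R(t))$, where $\phi_t$ is $\mathcal F_{t-1}$-measurable and $\mathcal R(t)$ is independent of $\mathcal F_{t-1}$. Let $\tilde g_{t,i}$ and $Z_{t,i}$ correspond to $\phi_t$, and put $\Lambda_i(T)=\sum_{t\le T}Z_{t,i}$.

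The first step shows that accuracy forces every $\Lambda_i$ to grow. Given the seed and the past states, the restriction of $\phi_t$ to sets not containing $i$ does not depend on $D_i$. Hence neither does $\tilde g_{t,i}$.

Let $\mathbf Q_i$ be the law under which the seed and demands are unchanged but each $m_t$ is drawn from $\tilde g_{t,i}$. On $\mathcal F_T$ we have $d\mathbf P/d\mathbf Q_i=2^{\Lambda_i(T)}$. Under $\mathbf Q_i$, the demand $D_i$ is independent of the seed, the other demands, and the states. These determine $\hat x_j(T)$ for any $j\ne i$. Since $x_j^*=d^{-1}\sum_kD_k$, for every $a>0$ we have

$$\mathbf Q_i\big(e(T)\le2^{-aT}\big)\le2d\,2^{-aT}.$$

Consequently,

$$\mathbf P\big(e(T)\le2^{-aT},\ \Lambda_i(T)\le aT-2\log T\big)\le2d/T^2 .$$

By the Borel–Cantelli lemma, the following holds almost surely for every rational $a>0$. For all large $T$, the inequality $e(T)\le2^{-aT}$ implies $\Lambda_i(T)>aT-2\log T$ for every $i$.

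The second step bounds the growth. There are finitely many maps $\phi$, so the differences $Z_{t,i}-J_i(\phi_t)$ are bounded martingale differences. Their strong law gives

$$\sum_i\pi_i\Lambda_i(T)\le T\max_\phi\sum_i\pi_iJ_i(\phi)+o(T)\quad\text{a.s.}$$

Comparing the two steps and applying Fubini's theorem proves the lemma. ∎

The next lemma turns reporting rules into an algorithm. Its proof is in Appendix B.

**Lemma 3.** *Draw a reporting rule $(\alpha,b)$ from a finitely supported distribution, independently of $\mathcal R$, and put $A=\alpha(\mathcal R)$. Then*

$$\rho^*\ge\min_i\ \mathbf E\big[(b(A)-\log(8d))_+\,\mathbf 1\{i\in A\}\big].$$

### C. Proof of Theorem 1

Associate with each rule the vector with coordinates $\mathbf E[b(A)\mathbf 1\{i\in A\}]$. These vectors form a compact set $V$, and (2) reads $\Phi=\min_\pi\max_{v\in V}\pi^\top v$. By the minimax theorem, some finite convex combination of points of $V$ has all coordinates at least $\Phi$. Lemma 3 gives the lower bound.

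For the upper bound, take $\epsilon=1/2$ and a minimizer $\pi$ in (2). Given $\phi$, define

$$A(m)=\Big\{i:u_i\le\frac1{dS}\Big\},\qquad b(A)=\log\big(1+2^S\,\mathbf P(A(m)=A)\big).$$

Then $b$ satisfies (1), and $b\le S+1$. If $i\in A(m)$, then (4) gives $Z_i\le1+b(A(m))$. Otherwise, (5) gives $Z_i\le1+\log(dS)$. Hence

$$\sum_i\pi_iJ_i(\phi)\le1+\log(dS)+\mathbf E\big[\pi(A(m))\,b(A(m))\big].$$

A union bound, conditional on $m$, gives $\mathbf P(A(m)\not\subseteq\mathcal R)\le1/S$. The last expectation is therefore at most $\Phi+(S+1)/S\le\Phi+2$. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 2

First consider case (ii) with $S/d\to\infty$. Taking $b\equiv S-d$ in (2) gives $\Phi\ge p(S-d)$, and taking $\pi$ to be a point mass gives $\Phi\le p(S+1)$. Since $I_p(p)\le1$, we also have $p(S-d)\le G\le pS$. Theorem 1 settles this case. By passing to subsequences, we may now assume $S=O(d)$.

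Let $\kappa$ be the maximizer in (3), and put

$$I=\sum_iI_{p_i}(\kappa),\qquad \ell_i=\log\frac{1-\kappa}{p_i-\kappa},\qquad L=\sum_i\ell_i .$$

The derivative of the objective is positive at zero and tends to $-\infty$ at the other endpoint. The maximizer is therefore interior, and

$$S=I+\kappa L,\qquad 0\le I\le\kappa L,\qquad G=\kappa(S-I)=\kappa^2L. \tag{6}$$

In case (i), $\kappa\le S/H\to0$. Thus $L\sim H$ and $I\sim\kappa H$, which gives $G\sim S^2/(4H)$. In case (ii), $\kappa\ell_i\le S/d=O(1)$.

In both cases, all $p_i-\kappa$ are bounded away from zero. It follows that $\ell_i=\Theta(1)$ uniformly, $\kappa=\Theta(S/d)$, and $G=\Theta(S^2/d)$. Fix $\eta\in(0,1/8)$.

*Step 1: upper bound.* Apply Lemma 2 with $\pi_i=\ell_i/L$ and $\epsilon=1/d$. Put $S'=S+\log d$. All estimates below are uniform in $\phi$.

Let $\mathrm{kl}(u\|q)$ be the divergence between Bernoulli laws. Given $m$, the law of $\mathcal R$ is a product law conditioned on an event of probability $2^{-h}$. Its divergence from the product law is $h$, and this is at least the sum of the marginal divergences. Therefore

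$$\sum_i\mathrm{kl}(u_i\|q_i)\le h,\qquad \mathbf Eh\le S. \tag{7}$$

Define $a_i=\log\frac{p_i}{p_i-\kappa}=O(\kappa)$. Expanding the logarithms gives

$$\mathrm{kl}(u\|q_i)=\mathrm{kl}\Big(u\,\Big\|\,\frac{q_i}{1-\kappa}\Big)+a_i(u-q_i)-\big(\kappa\ell_i-I_{p_i}(\kappa)\big). \tag{8}$$

The divergence on the right is nonnegative and equals $\ell_i$ at $u=0$. By uniform continuity, there is a fixed $\theta\in(0,\delta)$ such that it is at least $(1-\eta)\ell_i$ for $u\le\theta$. Let $A=\{i:u_i\le\theta\}$. Summing (8) and using (7), we obtain

$$(1-\eta)\sum_{i\in A}\ell_i\le h+\kappa L-I+|\Xi|,\qquad \Xi:=\sum_ia_i(u_i-q_i). \tag{9}$$

The variable $\Xi$ is the conditional expectation of $\sum_ia_i(\mathbf 1\{i\notin\mathcal R\}-q_i)$ given $m$. By independence of the links, $\mathbf E|\Xi|=O(\kappa\sqrt d)$.

For $i\in A$, (4) gives $Z_i\le(S'-h)_+$. By the arithmetic–geometric mean inequality and (6),

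$$(S'-h)_+\,(h+\kappa L-I)\le\frac{(S'+\kappa L-I)^2}{4}=\frac{(2\kappa L+\log d)^2}{4}.$$

Multiplying (9) by $(S'-h)_+/L$ and taking expectations yields

$$\mathbf E\sum_{i\in A}\pi_iZ_i\le\frac{(2\kappa L+\log d)^2/4+O(S\kappa\sqrt d)}{(1-\eta)L}=\frac{1+o(1)}{1-\eta}\,G. \tag{10}$$

It remains to bound the other leaves. Put $z_i=u_i/q_i$, so that $\mathbf Ez_i=1$. We claim that

$$\mathbf 1\{i\notin A\}\ln\frac1{z_i}\le(1-z_i)+\frac{(1-z_i)^2}{\theta}.$$

For $i\in A$, the right side is nonnegative because $z_i\le\theta/\delta<1$. For $i\notin A$, we have $z_i>\theta$, and the claim follows from $\ln(1/z)\le(1-z)+(1-z)^2/z$.

Pinsker's inequality and (7) give $\mathbf E\sum_i(1-z_i)^2=O(S)$. Since $\pi_i=O(1/d)$, (5) implies

$$\mathbf E\sum_{i\notin A}\pi_iZ_i\le O\Big(\frac{S}{\theta d}\Big)+O\Big(\frac1d\Big)=o(G).$$

Together with (10) and Lemma 2, this proves $\rho^*\le(1+o(1))G/(1-\eta)$.

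*Step 2: lower bound.* Given $\mathcal R$, form $A^\circ$ by keeping each $i\in\mathcal R$ independently with probability $\kappa/p_i$. Unconditionally, $A^\circ$ contains each leaf independently with probability $\kappa$. Let

$$w(A,R)=\frac{\mathbf P(A^\circ=A\mid\mathcal R=R)}{\mathbf P(A^\circ=A)} .$$

The variable $\log w(A^\circ,\mathcal R)$ is a sum of independent terms. The $i$th term takes the values

$$\log\frac1{p_i},\qquad \log\frac{1-\kappa/p_i}{1-\kappa},\qquad \log\frac1{1-\kappa}$$

with probabilities $\kappa$, $p_i-\kappa$ and $q_i$. Its mean is $I_{p_i}(\kappa)$, and its variance is $O(\kappa)$. Conditioning on $i\in A^\circ$ affects only that term. With $M=2^{I+\eta S}$, Chebyshev's inequality therefore gives, uniformly in $i$,

$$\mathbf P\big(i\in A^\circ,\ w(A^\circ,\mathcal R)\le M\big)=(1-o(1))\kappa. \tag{11}$$

Draw $K=\lceil2^{I+2\eta S}\rceil$ independent candidate sets with the law of $A^\circ$, independently of $\mathcal R$. Give each the payload $S-\log K$, and give all other sets payload zero. By (6), this is a payload function for large $S$.

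On input $R$, accept a candidate $A$ with probability $w(A,R)\mathbf 1\{w(A,R)\le M\}/M$. Report the first accepted candidate, or the empty set if there is none. An accepted set is contained in $R$. Fixing the candidates and the acceptance coins thus gives a reporting rule, and only finitely many rules arise.

Given $R$, each candidate is accepted with probability at most $1/M$. So the probability of reporting $A$ is at least

$$\frac{\mathbf P(A^\circ=A\mid\mathcal R=R)\,\mathbf 1\{w(A,R)\le M\}}{M}\ \sum_{k=0}^{K-1}\Big(1-\frac1M\Big)^k .$$

The sum is at least $M(1-e^{-K/M})=(1-o(1))M$. By (11), every leaf is reported with probability at least $(1-o(1))\kappa$. Since $S-I\ge S/2$, Lemma 3 gives

$$\rho^*\ge(1-o(1))\,\kappa\big(S-I-2\eta S-O(\log d)\big)\ge(1-4\eta-o(1))\,G .$$

Letting $\eta\downarrow0$ in both steps completes the proof. ∎

## V. Case Studies

### A. Equal Drop Probabilities

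Take the drop probability $0.1$ used in the motivating example of [1]. For $\log d\ll S\ll d$, Theorem 2 gives $\rho^*\approx1.64\,S^2/d$. The polling strategy of Section III-B gives at most $0.225\,S^2/d$.

For larger memories, (6) gives the following limiting values.

| Bits per link, $S/d$ | 0.033 | 0.269 | 1.069 | 3.500 | $\to\infty$ |
|---|---|---|---|---|---|
| Fraction of leaves reported, $\kappa$ | 0.10 | 0.50 | 0.80 | 0.89 | 0.90 |
| Fraction of lossless exponent, $\rho^*/S$ | 0.051 | 0.299 | 0.599 | 0.783 | 0.900 |

### B. Different Drop Probabilities

In Theorem 2(i), the probabilities enter only through $H$. This quantity is the negative logarithm of the probability that a round has no drop at all. The leading term thus depends on the product of the delivery probabilities, and no single link dominates it.

### C. Dependent Drops

Suppose that all links fail together, with probability $1-p$. Then $\Phi=p\log(2^S+1)$, and Theorem 1 gives $\rho^*\sim pS$ for $S\gg\log d$. For $\log d\ll S\ll d$, this exceeds the exponent of independent links with the same drop probability by a factor of order $d/S$. The marginal drop probabilities therefore do not determine the rate.

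## VI. Conclusions

This paper characterized the best almost sure convergence exponent for regular dispatch problems on a star with a finite-memory hub and reliable broadcasts. The characterization holds up to a logarithmic additive term for arbitrary i.i.d. drop patterns. For independent links, it holds to leading order in the regimes of Theorem 2.

For general networks and lossy broadcasts, we proved only the converse. Matching it there remains open. So does attaining $\rho^*$ with efficient computation, since our constructions use exponentially large tables and make no attempt to shorten the initial transient.

## Appendix A: Proof of Lemma 1

Since $Q>d$, the routine can count the leaves that have a given property. The leaves can therefore find a common bound on real numbers that they hold, and then add those numbers digit by digit. In particular, finitely many calls verify any true strict inequality between such a sum and a rational number.

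For rationals $\lambda_0$, $\varepsilon_0>0$ and $s>0$, let $U=[\lambda_0-4\varepsilon_0/s,\ \lambda_0+4\varepsilon_0/s]$. Let $\underline s_i$ and $\overline s_i$ be the infimum and supremum of the difference quotients of $x_i(\cdot)$ on $U$. A leaf with $\overline s_i=\infty$ vetoes the triple. The leaves test more and more triples, to increasing accuracy, until they verify

$$|f(\lambda_0)|<\varepsilon_0,\qquad \sum_i\underline s_i>(1-1/Q)s,\qquad \sum_i\overline s_i<(1+1/Q)s .$$

By regularity, such a triple exists. The search therefore takes finitely many calls.

Now suppose that $|f(\lambda_k)|\le\varepsilon_k$, and put $\nu=4\varepsilon_k/Q$. Leaf $i$ rounds $(x_i(\lambda_k)-D_i)/\nu$ to a nearest integer $a_i$. Since $|\sum_ia_i|\le Q/4+d/2<Q/2$, one call determines $\hat f=\nu\sum_ia_i$. We have $|\hat f-f(\lambda_k)|\le2d\varepsilon_k/Q$ and $|\hat f|\le2\varepsilon_k$. Set

$$\lambda_{k+1}=\lambda_k-\hat f/s,\qquad \varepsilon_{k+1}=\frac{2d+2}{Q}\,\varepsilon_k\le\frac{\varepsilon_k}2 .$$

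The steps have total length at most $4\varepsilon_0/s$, so all iterates lie in $U$. Hence

$$|f(\lambda_{k+1})|\le|f(\lambda_k)-\hat f|+|\hat f|/Q\le\varepsilon_{k+1}.$$

Between calls, leaf $i$ outputs $x_i(\lambda_k)$. All responses are nondecreasing, so the dispatch error equals $|f(\lambda_k)|$. By the strong law, $k$ calls take $k\tau+o(k)$ rounds almost surely. The lemma follows. ∎

## Appendix B: Proof of Lemma 3

In each round, the seed selects a fresh rule. A *type* $k$ is a pair consisting of a rule and a nonempty set $A_k$ with $b(A_k)\ge\log(8d)$. We keep only types whose probability $P_k$ of being selected and reported is positive. Put

$$B_k=\Big\lfloor\frac{2^{b(A_k)}}{4d}\Big\rfloor,\qquad v=\min_i\sum_{k:\,i\in A_k}P_k\log B_k .$$

Since $\log B_k\ge b(A_k)-\log(8d)$, it suffices to prove $\rho^*\ge v$. We may assume $v>0$, which forces $S\ge2$. Below, $n\to\infty$ with everything else fixed.

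*Encoding.* Create $\lfloor nP_k\rfloor$ *slots* of each type $k$. To each slot $\sigma$ of type $k$, every leaf $i\in A_k$ will assign a coefficient $c_{\sigma i}\in\{0,\dots,B_k-1\}$. Leaf $i$ has $N_i\ge2^{nv-O(1)}$ possible coefficient vectors. By Bertrand's postulate, there is a prime $Q>\max_kB_k$ with $\log Q=nv-O(1)$ and $2dQ\le\min_iN_i$.

Choose independent uniform multipliers $\xi_\sigma\in\mathbb Z_Q$. Let $Y_i$ be the set of residues $\sum_\sigma\xi_\sigma c_{\sigma i}$ available to leaf $i$. Two distinct coefficient vectors give the same residue with probability $1/Q$. A distribution on $Y_i$ has collision probability at least $1/|Y_i|$. Therefore

$$\mathbf E\sum_i\Big(\frac Q{|Y_i|}-1\Big)\le\sum_i\frac Q{N_i}\le\frac12 .$$

All summands are nonnegative, so we can fix multipliers with $|Y_i|\ge2Q/3$ for every $i$.

A list of $\lceil\log Q\rceil$ random translates of $Y_i$ misses a given residue with probability at most $3^{-\log Q}<1/Q$. Fix, for each leaf, such a list that covers $\mathbb Z_Q$. Leaf $i$ can then write any input as

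$$a_i\equiv y_i+\sum_\sigma\xi_\sigma c_{\sigma i}\pmod Q, \tag{12}$$

where the shift $y_i$ is specified by $O(\log n)$ bits.

*Transmission.* In each round, each leaf sends its coefficient for the next unserved slot of every type containing it. It sends zero for exhausted types. If the selected rule and $\alpha(\mathcal R(t))$ form a type $k$, the hub stores $A_k$ and the sum of the corresponding coefficients over $A_k$. Otherwise it stores an idle symbol. For a given rule, (1) bounds the number of states needed by

$$1+\sum_kdB_k\le1+\frac12\sum_A\big(2^{b(A)}-1\big)\le2^S .$$

All leaves hear these states, so they know which slots have been served. The time to serve the slots of one type has mean at most $n$ and variance $O(n)$. Serving all types thus takes at most $n+O(\sqrt n)$ rounds on average.

Next, the leaves take turns sending the indices of their shifts, one bit at a time. The hub stores the bit if it arrives and the idle symbol otherwise, in which case the leaf repeats it. A flag in each packet tells the hub which phase is running. This takes $O(\log n)$ rounds on average.

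Every leaf now knows all shifts and all slot sums, and so obtains $\sum_ia_i\bmod Q$ from (12). Lemma 1 gives

$$\rho^*\ge\frac{nv-O(1)}{n+O(\sqrt n)}\longrightarrow v .$$

This proves the lemma. ∎

## Appendix C: Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Put $Q=2^{\lfloor S/2\rfloor}$ and $F=\lceil S/2\rceil$. The hub stores a sum modulo $Q$ and an $F$-bit report. Fix $\eta\in(0,p/2)$, and let

$$k=\Big\lfloor\frac{(1-\eta)F}{\log(1/(p-2\eta))}\Big\rfloor,\qquad w=\lceil k/\eta\rceil .$$

A random $k$-subset of $[w]$ lies in a given set of size at least $(p-\eta)w$ with probability at least $(p-2\eta)^k$. Draw $\lceil w(p-2\eta)^{-k}\rceil$ such subsets. The probability that some set of that size contains none of them is at most $2^we^{-w}<1$. Fix a family for which this does not happen. For large $S$, it has fewer than $2^F$ members.

Initially every leaf is pending. While at least $w$ are pending, the first $w$ of them send their inputs and their positions in $[w]$. The hub reports a fully received member of the family and its sum, or a reserved index if there is none. The reported leaves stop being pending, and all leaves accumulate the sum.

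By Hoeffding's inequality, a round succeeds with probability at least $1-e^{-2\eta^2w}$. This phase therefore takes at most $(1+o(1))d/k$ rounds on average.

Fewer than $w=O(F)$ leaves remain. Split them into $O(1)$ groups of size at most $F$. Each group retransmits its pending inputs, with the hub reporting a bit map and the sum, until all are counted. This takes $O(\log S)=o(d/k)$ rounds on average.

Including a phase flag, packets have $S/2+O(\log S)\le S$ bits. Lemma 1 gives the exponent

$$(1-o(1))\frac{Sk}{2d}=(1-o(1))\frac{(1-\eta)S^2}{4d\log(1/(p-2\eta))}.$$

Letting $\eta\downarrow0$ proves the proposition. ∎

*Proof of Corollary 1.* Give one agent in each component the data of the test family. Give all other agents zero demand and the range $\{0\}$.

In each round, the vector of delivery indicators from component $i$ to $W$ has the law of $r_i\zeta_i$. Here $r_i$ is Bernoulli with mean $p_i$, and $\zeta_i$ is independent of $r_i$ and has the law of that vector conditioned to be nonzero. Put all the $\zeta_i$, and the indicators of all other links, into the seed.

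Leaf $i$ can now simulate component $i$, and the hub can simulate $W$, with $\mathcal R=\{i:r_i=1\}$. Every algorithm on the network thus gives an algorithm on the star whose error is no larger. The upper bounds, which were proved for the test family, apply to it. ∎
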